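\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Provable encoders for log-linear models, by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A popular way to represent a user or a document is to average the vectors of the items it contains. Arora and Risteski (2017) justified this with a theorem: in a log-linear model with Gaussian item vectors, the normalized average recovers the latent vector. Their proof relies on concentration of the partition function and on Gaussian integrals conditioned on that event. We give a one-page proof that replaces both with elementary counting.

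The theorem cannot be proved exactly as printed, because it is false: its hypotheses allow so few observations that \emph{no} encoder exists. We identify the missing condition and show that it is necessary as well as sufficient. Thus our proof gives the original conclusion, for the original encoder, in every parameter regime of the original statement where that conclusion is true (in dimension at least two).
\end{abstract}

\section{Introduction}

Representation learning seeks to map data to a short description from which later tasks are easy. \citet{AR} made this goal precise through the notion of a \emph{valid encoder} for a generative model. Their main new result on encoders, Theorem 4.2 of their paper, concerns log-linear models. A user with latent vector $h\in\R^d$ picks $T$ movies out of $M$, and the theorem says that the sum of the chosen movies' vectors points in nearly the direction of $h$.

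This paper gives a short proof of that result (Section~\ref{s:proof}). The sum splits into a signal along $h$ and a noise orthogonal to $h$. We bound the signal by counting sequences, and the noise by counting forests. The only inequalities we use from probability are Markov's, the Gaussian tail bound, and Hoeffding's bound for a binomial variable.

The statement also needs a repair. It asks only for $T=\Omega(\log M)$ observations, whereas their number must grow with the dimension. If the coordinates of the movie vectors have variance $\sigma^2$, the correct condition is
\begin{equation}
\sigma^2\min(T,M)=\omega(d+\log^2M). \tag{$*$}\label{e:star}
\end{equation}
We show that the conclusion fails without \eqref{e:star}, so assuming it gives up no true case of the theorem (Section~\ref{s:limits}). That argument is not needed for the proof in Section~\ref{s:proof}. The separation results of \citet{AR} concern mixture models, and we do not discuss them.

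\section{A framework for encoders}

A datapoint $x$ is generated at random from a latent unit vector $h$, and an encoder tries to undo this. We use the definition of \citet{AR} with the Euclidean norm, making the dependence on $h$ explicit.

\begin{defn}[Encoder]
A function $F$ is $(1-\epsilon,1-\delta)$-\emph{valid at} $h$ if $\Pr_{x|h}[\|F(x)-h\|>\epsilon]\le\delta$.
\end{defn}

\subsection{Relation to earlier work}

{\bf Word embeddings:} The model comes from \citet{ALLMR}. They study concentration of its partition function, and observe that the normalized average is the MAP estimate of $h$ if that function is constant. The proof of \citet{AR} imports their concentration lemma, estimates Gaussian integrals restricted to the resulting event, and applies Chernoff bounds coordinate by coordinate. It is the only earlier argument for this theorem that we know. We need just a crude lower bound on the partition function, and prove it in a few lines.

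\medskip\noindent
{\bf Softmax models:} \citet{BBNW} analyze moment estimators for softmax mixtures with random features. In our notation their error is of order $\sqrt{d/T}+\sqrt{d/M}$, up to logarithmic factors, so the shape of \eqref{e:star} has a precedent. \citet{BB} study softmax averages of Gaussian vectors, which correspond to $T=\infty$.

\medskip\noindent
{\bf Single-index models:} Splitting Gaussian vectors along the hidden direction and its orthogonal complement is a standard way to analyze linear estimators \citep{Bri,PVY}. \citet{AR} start from this split too.

\medskip\noindent
{\bf Collisions:} Tail bounds for the number of equal pairs in a sample have been obtained from Talagrand's inequality \citep{HBM}, moment estimates \citep{Sko20} and self-bounding \citep{Sko26}. Lemma~\ref{l:noise} is a coarse bound of this kind. Its proof uses the familiar device of applying Markov's inequality to a count of small witnesses, as in \citet{SSS}.

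\medskip\noindent
{\bf Information theory:} The count in Lemma~\ref{l:signal} is the usual bound on the total mass of unlikely sequences. Our lower bound follows the Fano method \citep[Chapter 2]{Tsy}.

\section{The generative model}

Each movie $y\in[M]$ has a vector $W_y=\sigma v_y$, where the $v_y\sim N(0,I_d)$ are independent. A user has a latent vector $h$, uniform on the unit sphere and independent of $W$. She emits $x=(x_1,\dots,x_T)$ by drawing $T$ times independently from
\[
p(y|h)=\frac{e^{\langle W_y,h\rangle}}{Z},\qquad Z=\sum_{y}e^{\langle W_y,h\rangle}.
\]
The encoder is
\[
f(x)=\frac{\sum_{i=1}^TW_{x_i}}{\big\|\sum_{i=1}^TW_{x_i}\big\|}.
\]
Asymptotics are for $M\to\infty$, and we write $L=\log^2M$. Throughout we keep the following hypotheses of \citet{AR}, in which $B>0$ is a scale parameter:
\begin{equation}
B=O(1),\qquad d=\Omega(B^2L),\qquad M=\Omega(d^2/B^4).\label{e:hyp}
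\end{equation}
Their theorem asserts that under \eqref{e:hyp} and $T=\Omega(\log M)$, with high probability over $W$, the encoder $f$ is $(1-o(1),1-e^{-L})$-valid. As in their proof, we fix $h$ before drawing $W$.

Their text takes the coordinates of $W_y$ to have variance $B^2$, while their calculation uses variance of order $B^2/d$. We treat both scalings together. All we need from \eqref{e:hyp} is that $\sigma=O(1)$ and
\begin{align}
&\text{if }\sigma=B, &&\text{then }\sigma^2M=\Omega(d\sqrt M);\label{e:s1}\\
&\text{if }\sigma=\Theta(B/\sqrt d), &&\text{then }\sigma^2M=\Omega(\sqrt M)\text{ and }\sigma=O(1/\log M).\label{e:s2}
\end{align}
In the first scaling, \eqref{e:star} therefore says only that $T=\omega((d+L)/B^2)$. In the second, it says that $T=\omega(d(d+L)/B^2)$ and $M=\omega(d^2/B^2)$.

\section{Provable encoding for log-linear models}
\label{s:proof}

In this section we state and prove the corrected theorem.

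\begin{thm}\label{t:main}
Assume \eqref{e:hyp} and \eqref{e:star}, in either scaling. There is $\epsilon=o(1)$ such that, for large $M$ and every unit vector $h$:\\
(i) With probability $1-e^{-\Omega(L)}$ over $W$, the encoder $f$ is $(1-\epsilon,1-e^{-L})$-valid at $h$.\\
(ii) If $\sigma\le1/24$, as is automatic in the second scaling, then $\Pr_{W,x}[\|f(x)-h\|>\epsilon]\le e^{-3L}$.
\end{thm}

Part (ii) is the joint bound that the appendix of \citet{AR} sets out to prove. By Markov's inequality it implies that, with high probability over $W$, the failure probability is at most $e^{-L}$ when the user $h$ is random as well.

The proof starts from an exact description of the average. Fix $h$, and write $v_y=g_yh+u_y$ with $u_y\perp h$. The $g_y$ are independent standard Gaussians, and $p(y|h)=e^{\sigma g_y}/Z$ depends on them alone. So the vectors $u_y$ are independent of $(g,x)$. Let $q_y$ be the fraction of the $T$ draws that equal $y$. Given $(g,x)$, the sum $\sum_yq_yu_y$ is a centered Gaussian in $h^\perp$ with variance $\|q\|^2$ in each direction. Hence
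\begin{equation}
\frac1T\sum_{i=1}^Tv_{x_i}=A\,h+\|q\|\,\xi,\qquad A=\frac1T\sum_{i=1}^Tg_{x_i},\label{e:split}
\end{equation}
where $\xi$ is a standard Gaussian in $h^\perp$, independent of $(g,x)$. It remains to show two claims about scalars:\\
(1) The signal $A$ is $\Omega(\sigma)$. Intuitively, a sequence with a smaller signal has probability far below $M^{-T}$, and there are only $M^T$ sequences.\\
(2) The noise level $\|q\|$ is small. This says that few pairs of draws coincide.

\begin{lem}[Signal]\label{l:signal}
There is a constant $c>0$ such that $Z\ge Me^{2c\sigma^2}$ with probability at least $1-2e^{-\Omega(\sigma^2M)}$. For every $g$ satisfying this inequality, $\Pr[A\le c\sigma\mid g]\le e^{-c\sigma^2T}$.
\end{lem}

\begin{proof}
By the Gaussian tail bound, the average of the $g_y$ is at least $-\sigma/32$, except with probability $e^{-\Omega(\sigma^2M)}$. Since $\Pr[g_y\ge1]>0.15$, Hoeffding's bound shows that at least $M/8$ of the $g_y$ are at least $1$, except with probability $e^{-\Omega(M)}$. When both hold, averaging the inequality
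$e^{\sigma g_y}\ge1+\sigma g_y+\frac{\sigma^2}{2}\mathbf 1[g_y\ge1]$
gives $Z/M\ge1+\sigma^2/32$. As $\sigma=O(1)$, this is at least $e^{2c\sigma^2}$ for a suitable constant $c>0$.

Given $g$, a sequence $x\in[M]^T$ has probability exactly $(e^{\sigma A}/Z)^T$. If $A\le c\sigma$, this is at most $M^{-T}e^{-c\sigma^2T}$. Summing over at most $M^T$ sequences finishes the proof.
\end{proof}

\begin{lem}[Noise]\label{l:noise}
Let $q$ be the empirical distribution of $T$ independent draws from a distribution $p$ with $\max_yp_y\le\rho$. For every $s\ge1$,
\[
\Pr\left[\|q\|^2\ge\frac2T+s\rho\right]\le s^{-\lfloor\sqrt T\rfloor}.
\]
\end{lem}

\begin{proof}
Form a graph on $[T]$ by joining $i\ne j$ whenever $x_i=x_j$. It has $(T^2\|q\|^2-T)/2$ edges. Let $k=\lfloor\sqrt T\rfloor$, and let $X$ count the ordered lists of $k$ distinct edges of this graph that form a forest.

A fixed tree with $j$ edges is present with probability $\sum_yp_y^{j+1}\le\rho^j$, and vertex-disjoint trees are present independently. So $\E X\le(\rho T^2/2)^k$.

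If $\|q\|^2\ge2/T+s\rho$, the graph has at least $T/2+s\rho T^2/2$ edges. Build a forest one edge at a time. A forest with $j<k$ edges connects at most $\binom{j+1}{2}\le T/2$ pairs of vertices, so there are always at least $s\rho T^2/2$ choices for the next edge. Thus $X\ge(s\rho T^2/2)^k$, and Markov's inequality gives the claim.
\end{proof}

We now substitute the two lemmas into \eqref{e:split}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Set $s=M^{\min(3\sigma,\,1/8)}$. Let $\mathcal G$ be the event, determined by $g$, that $Z\ge Me^{2c\sigma^2}$ and $e^{\sigma g_y}\le s$ for all $y$. The latter condition says that $g_y\le\min(3,\frac1{8\sigma})\log M$. By Lemma~\ref{l:signal}, condition \eqref{e:star} and a union bound, $\mathcal G$ fails with probability $e^{-\Omega(L)}$. If $\sigma\le1/24$, this probability is at most $e^{-\omega(L)}+Me^{-9L/2}\le e^{-4L}$.

Fix $g\in\mathcal G$, so that $p(y|h)\le s/M$ for all $y$. Consider the three inequalities
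\[
A\ge c\sigma,\qquad \|q\|^2\le\frac2T+\frac{s^2}M,\qquad \|\xi\|^2\le2d+16L.
\]
By Lemma~\ref{l:signal}, the first fails with probability at most $e^{-c\sigma^2T}$. By Lemma~\ref{l:noise}, the second fails with probability $e^{-\Omega(\sigma\sqrt T\log M)}$. Both bounds are $e^{-\omega(L)}$ by \eqref{e:star}. The third fails with probability at most $e^{-4L}$, by Markov's inequality and $\E e^{\|\xi\|^2/4}=2^{(d-1)/2}\le e^{d/2}$.

When all three hold, \eqref{e:split} shows that the angle $\theta$ between $f(x)$ and $h$ is acute, and
\[
\|f(x)-h\|^2\le\tan^2\theta=\frac{\|q\|^2\|\xi\|^2}{A^2}\le\frac{2d+16L}{c^2\sigma^2}\left(\frac2T+\frac{s^2}M\right)=:\epsilon^2.
\]
The term involving $T$ is $o(1)$ by \eqref{e:star}. In the first scaling, the term involving $M$ is $O(LM^{-1/4})$, by \eqref{e:s1} and $s^2\le M^{1/4}$. In the second scaling $s=O(1)$ by \eqref{e:s2}, so this term is $o(1)$ by \eqref{e:star}. Hence $\epsilon=o(1)$.

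We have shown that $\Pr_{W,x}[\mathcal G\text{ and }\|f(x)-h\|>\epsilon]\le2e^{-4L}$. Adding the probability that $\mathcal G$ fails gives (ii). By Markov's inequality, the $W$ for which $\mathcal G$ holds but $\Pr_{x|h}[\|f(x)-h\|>\epsilon]>e^{-L}$ have probability at most $2e^{-3L}$. This gives (i).
\end{proof}

\section{The limits of encoding}
\label{s:limits}

This section shows that neither qualification in Theorem~\ref{t:main} can be dropped: the condition \eqref{e:star}, and the presence of a bound on $\sigma$ in part (ii).

\subsection{Too few observations: no encoder exists}

{\bf Setup:} We allow any encoder $F\colon[M]^T\to\R^d$, which may depend on $W$. We ask less of it than Theorem~\ref{t:main} provides.

\begin{thm}\label{t:lower}
Assume \eqref{e:hyp} and $d\ge2$, in either scaling. Let $\epsilon=o(1)$ and $\delta=e^{-\Omega(L)}$. Suppose that $F$ is $(1-\epsilon,1-\delta)$-valid at $h$ with probability $1-o(1)$ over $W$ and $h$. Then:\\
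(i) $\sigma^2T=\omega(d+L)$.\\
(ii) If $F=f$, then also $\sigma^2M=\omega(d+L)$.
\end{thm}

An encoder whose failure probability is $e^{-L}$ on average over $h$ meets the hypothesis with $\delta=e^{-L/2}$, by Markov's inequality. So \eqref{e:star} is necessary under that reading of validity too.

For example, $B=1$, $d=\lceil\log^3M\rceil$ and $T=\lceil\log^2M\rceil$ satisfy the printed hypotheses, whatever their hidden constants, yet admit no valid encoder. The gap in the original proof is in its last step. There, a bound on the \emph{mean} of $(W_y)_j$ under $p(y|h)$, for a coordinate $j$ orthogonal to $h$, is applied to the \emph{average of $T$ draws}. This omits the sampling noise, which is the term $2/T$ in Lemma~\ref{l:noise}.

The intuition for (i) is that a draw carries $O(\sigma^2\epsilon^2)$ information for telling apart users at distance $O(\epsilon)$, while a valid encoder must distinguish $2^{\Omega(d)}$ such users with error probability $\delta$. The proof is in Appendix~\ref{a:lower}.

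\subsection{Large $\sigma$: a rare user sees only one movie}

Take $\sigma=B=2$, $d=\lceil\log^3M\rceil$ and $T=\lceil\log^4M\rceil$, so that \eqref{e:hyp} and \eqref{e:star} hold. With high probability $\|v_1\|^2=(1+o(1))d$; fix such a $v_1$. For uniform $h$, the variable $g_1=\langle v_1,h\rangle$ has density $\Theta(1)\,(1-t^2/\|v_1\|^2)^{(d-3)/2}$ at $|t|<\|v_1\|$. So a fraction $e^{-(1/2+o(1))L}$ of users have $g_1\in[\log M,\log M+1]$.

For such a user, movie $1$ contributes at least $M^2$ to $Z$, while the other movies contribute at most $e^2M$ in expectation. The chance that she emits any other movie is therefore at most $e^2T/M=o(1)$, on average over $v_2,\dots,v_M$. If she does not, then $\langle f(x),h\rangle=g_1/\|v_1\|=o(1)$.

By Markov's inequality, with high probability over $W$ the encoder fails on most of these users. Its failure probability averaged over $h$ is then at least $e^{-(1/2+o(1))L}$. Thus for general constant $\sigma$, the bound $e^{-L}$ holds neither on average over $h$ nor for all $h$ at once, and it has to be read as in Theorem~\ref{t:main}(i).

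\section{Conclusion}

Averaging recovers the latent vector of a Gaussian log-linear model for two elementary reasons: sequences with little signal have little total mass, and few draws coincide. These suffice over the whole range of parameters in which the claim of \citet{AR} holds. Lemma~\ref{l:noise} and the count of sequences do not use Gaussianity, so it would be interesting to find a substitute for \eqref{e:split} for other distributions of movie vectors.

\appendix
\section{Proof of Theorem~\ref{t:lower}}
\label{a:lower}

\begin{proof}
We begin with (i). For large $M$ we may assume that $0<\epsilon\le1/9$, that $\delta\le1/5$, and that $F$ is valid at $h$ with probability at least $4/5$.

Let $P_h$ be the law of $x$ given $W$ and $h$, and let $\mu(h)=\sum_yp(y|h)W_y$. The partition functions cancel in the symmetrized divergence, which leaves
\[
\KL(P_h\|P_{h'})+\KL(P_{h'}\|P_h)=T\,\langle\mu(h)-\mu(h'),\,h-h'\rangle.
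\]
Gaussian integration by parts gives $\E_W[p(y|h)W_y]=\sigma^2\,\E_W[p(y|h)(1-p(y|h))]\,h$. So $\E_W\mu(h)=\kappa\sigma^2h$ with $\kappa\in[0,1]$, and by rotation invariance $\kappa$ is the same for all unit vectors $h$. Therefore
\begin{equation}
\E_W\KL(P_h\|P_{h'})\le T\sigma^2\|h-h'\|^2.\label{e:kl}
\end{equation}

In the ball of radius $9\epsilon$ about the origin of $\R^{d-1}$, take a maximal set that contains $0$ and has pairwise distances at least $3\epsilon$. The balls of radius $3\epsilon$ around its points cover the large ball, so it has at least $3^{d-1}$ points. Lift them to the sphere by $z\mapsto(\sqrt{1-\|z\|^2},z)$. This gives unit vectors $h_0,\dots,h_N$, with $h_0$ the image of $0$, such that
\[
N\ge2^{d-1},\qquad\|h_i-h_j\|\ge3\epsilon\quad(i\ne j),\qquad\|h_j-h_0\|^2\le2(9\epsilon)^2=162\epsilon^2.
\]
Apply one uniformly random rotation to all of them, so that each $h_j$ is uniform and independent of $W$. Pick $J$ uniformly from $\{1,\dots,N\}$.

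The sets $D_j=\{x:\|F(x)-h_j\|\le\epsilon\}$ are disjoint. So if $F$ is valid at $h_0$, then $\sum_{j\ge1}P_{h_0}(D_j)\le\delta$. Each of the following events thus has probability at most $1/5$, the last two by Markov's inequality and \eqref{e:kl}:\\
(a) $F$ is not valid at $h_0$;\\
(b) $F$ is not valid at $h_J$;\\
(c) $F$ is valid at $h_0$, but $P_{h_0}(D_J)>5\delta/N$;\\
(d) $\KL(P_{h_J}\|P_{h_0})>810\,T\sigma^2\epsilon^2$.

Fix an outcome in which none occurs. For distributions $P,Q$ and an event $D$, the log-sum inequality on $D$ and its complement gives $\KL(P\|Q)\ge P(D)\log(1/Q(D))-\log2$. Since $P_{h_J}(D_J)\ge1/2$, we get
\[
810\,T\sigma^2\epsilon^2\ \ge\ \frac12\log\frac{2^{d-1}}{5\delta}-\log2\ =\ \Omega(d+L).
\]
As $\epsilon=o(1)$, this proves (i).

We turn to (ii). By \eqref{e:s1} and \eqref{e:s2} we have $\sigma^2M=\Omega(\sqrt M)=\omega(L)$, so it suffices to show $\sigma^2M=\omega(d)$.

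We first bound the signal from above. Let $Z'=\sum_ye^{2\sigma g_y}$. Each summand has mean $e^{2\sigma^2}$ and variance $O(\sigma^2)$. By Chebyshev's inequality, $Z'/M\le e^{2\sigma^2}+\sigma^2\le e^{3\sigma^2}$, except with probability $O(1/(\sigma^2M))=o(1)$. By Lemma~\ref{l:signal}, which does not use \eqref{e:star}, we also have $Z\ge M$ with probability $1-o(1)$. When both hold,
\[
\Pr[A\ge4\sigma\mid g]\le e^{-4\sigma^2T}\,\E[e^{\sigma TA}\mid g]=e^{-4\sigma^2T}(Z'/Z)^T\le e^{-\sigma^2T},
\]
which is $o(1)$ by (i).

Since $f$ is valid, with probability $1-o(1)$ the angle $\theta$ between $f(x)$ and $h$ is $o(1)$, and in particular $A>0$. Also $\|q\|^2\ge1/M$ by Cauchy--Schwarz. So \eqref{e:split} gives, with probability $1-o(1)$,
\[
\frac{\|\xi\|^2}{16\,\sigma^2M}\le\frac{\|q\|^2\|\xi\|^2}{A^2}=\tan^2\theta=o(1).
\]
But $\|\xi\|^2$ is chi-squared with $d-1\ge1$ degrees of freedom, so it is $\Omega(d)$ with probability bounded away from zero. Hence $\sigma^2M=\omega(d)$, which proves (ii).
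\end{proof}

\end{document}
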